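# The price of score functions in selective editing with independent questionnaires and a symmetric convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic optimization problems in which each coordinate of the decision may depend on the data of one unit only, and we apply them to selective editing. Suppose that the questionnaires are independent, that the loss is convex and even, and that unedited values may be replaced by their conditional expectations. We determine, up to absolute constants, the worst-case factor by which the error grows when an arbitrary editing procedure is replaced by a score function allowed to edit $A\ge2$ times as many questionnaires. The factor is $1+\log n/\log(A\log n)$, where $n$ is an index of the loss defined through random signs, and it is infinite when the index is. For $A=2$, it is bounded for the sum of the absolute errors of any number of statistics. It is of order $\log p/\log\log p$ for the largest of $p$ errors, and no norm is worse. Score functions never lose anything at equal workload if and only if the loss is quadratic.

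**Keywords:** Stochastic Programming; Decentralized Decisions; Selective Editing; Score Function; Cotype

**AMS Subject Classification:** 90C15; 62D05; 46B09; 60E15

## 1 Introduction

Take $N$ units, each with some observed data, a decision to keep or remove each of them, and a convex function that measures the harm done by those we keep. We want to remove few units while the expected harm stays below a bound. Two problems arise, according to the information available. In the first, we see all the data before deciding. In the second, the decision on each unit must be based on its own data, as in team theory [19]. This paper compares the two when the units are independent.

The comparison is central to statistical data editing. An office can check only some of its questionnaires by hand, and it usually chooses them with a score function (SF) and a threshold [7, 12]. A score that depends only on the questionnaire and on past information can be computed on arrival, so editing need not wait for the end of the collection. However, it cannot react to the contents of the other questionnaires.

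Arbués, González and Revilla [2] asked for a theory that tells whether an SF should be used, how it should be built and where the threshold should lie. They showed that an SF is optimal for squared errors once the cross products between units are dropped. They noted that this step lacked theoretical support, and left other losses open. Later work developed a combinatorial version that uses the whole current file [3, 14], and scores based on contamination models [4]. We know of no bound on what an SF loses under a general loss.

We assume independent questionnaires and a convex, even loss $\ell$, and we allow unedited values to be replaced by their conditional expectations. The *price* $\Pi_A(\ell)$ is the worst-case factor by which the error must grow when a procedure is replaced by an SF with at most $A$ times its workload. Let $n$ be the least integer such that
$$\frac1n\sum_{j=1}^n\ell(2x_j)\le \mathbf E\,\ell\Big(\sum_{j=1}^n\sigma_jx_j\Big)\qquad\text{for all }x_1,\dots,x_n, \tag{1}$$
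where the $\sigma_j$ are independent uniform signs. Our main result, theorem 2, is that for every $A\ge2$,
$$\Pi_A(\ell)\asymp\Lambda(n,A):=1+\frac{\log n}{\log(A\log n)},$$
where $\asymp$ denotes equality up to absolute constants. The price is infinite if there is no such $n$. In this setting, the questions of [2] have the following answers.

- An SF is always exactly optimal if and only if the loss is quadratic, and optimal up to a constant if and only if $n$ is finite.
- For a power of a norm, only a high exponent or a norm that contains a maximum over many coordinates can make the price large.
- One score attains the bound for all losses at once. It is the probability that the procedure to be imitated edits the questionnaire, given only the data of that questionnaire.
- The threshold is $1/A$.

The closest mathematical results are the following. For scalar $s$-th moments, the order $s/\log s$ is that of the best constant in Rosenthal's inequality [10]. For a maximum over $p$ cells, $\log p/\log\log p$ is the largest load of balls thrown into bins [6], and our lower bound builds on that example. Pisier's theorem [17] controls the projection onto sums of functions of single independent variables in spaces of nontrivial type, a condition that excludes both $\ell_1$ and $\ell_\infty$. Kesselheim, Molinaro and Singla [11] compare adaptive and independent sums for norms with a supermodular power, and show that some norms are far from that class.

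The new step here is the inequality of section 2, which needs neither type nor supermodularity. It combines a duality argument with two known tools: Pisier's factorization method [18] and reverse hypercontractivity on product spaces [16].

Section 2 treats the general problem and section 3 states the editing problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 evaluates the price for particular losses. Section 7 computes the score from past periods, and section 8 considers aggregates without imputation. We end with some conclusions.

## 2 The general problem

Let $Z=(Z_1,\dots,Z_N)$ have components in standard Borel spaces, and let $G(b,z)$ be a finite, nonnegative function of $b\in\mathbb R^N$ and $z$. Vectors are multiplied coordinatewise, $1_B$ is the indicator vector of $B$, and $C$ denotes absolute constants. We consider
$$[P]\qquad\max\ \mathbf E[\mathbf 1^Tr(Z)]\quad\text{s.t.}\quad r(Z)\in[0,1]^N,\quad \mathbf E[G(r(Z),Z)]\le\tau .$$
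Our aim is to replace a decision $r$ by a *local* one, whose $i$-th coordinate depends only on $Z_i$.

**Assumption 1.** *The variables $Z_1,\dots,Z_N$ are independent.*

**Assumption 2.** *$G$ is measurable in $z$, convex in $b$, and invariant under changes of sign of the coordinates of $b$. Moreover, $G(0,z)=0$ and $\mathbf E[G(b,Z)]<\infty$ for every $b$.*

**Assumption 3.** *$G(b,z)=G(b,y)$ whenever $z_i=y_i$ for all $i$ with $b_i\ne0$.*

**Assumption 4.** *There is an integer $n\ge2$ such that, for all $b$, $z$ and disjoint, possibly empty, sets $B_1,\dots,B_n$,*
$$\frac1n\sum_jG(2b1_{B_j},z)\le G(b,z).$$

By assumption 2, $G$ is nondecreasing in each $|b_i|$. If $G(\cdot,z)$ is a seminorm, assumption 4 holds automatically with $n=2N$. Throughout, we put
$$q=2\log_2(2n)\ge4,\qquad\beta=1-1/q.$$

### 2.1 Random multipliers

The first lemma shows that $G$ is insensitive to multipliers with bounded $q$-th moments, however they depend on each other. The construction of the measure in its proof is Pisier's [18].

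**Lemma 1.** *Let assumptions 2 and 4 hold, and let $g\ge0$ be a random vector with $\mathbf E[g_i^q]\le1$ for all $i$. Then $\mathbf E[G(gb/18,z)]\le G(b,z)$ for all fixed $b$ and $z$.*

*Proof.* Put $H(x)=G(xb,z)$, $t=H(\mathbf 1)$, $s=\log_2n$ and $u=s+1=q/2$. Assumption 4 with one nonempty set gives $H(2x)\le nH(x)$. Thus $H\equiv0$ if $t=0$, and we may suppose $t>0$.

The seminorm $\|x\|=\inf\{\lambda>0:H(x/\lambda)\le t\}$ is nondecreasing in each $|x_i|$. Using convexity when $\|x\|\le1$ and the doubling inequality otherwise, we get
$$H(x)\le t\big(\|x\|+(2\|x\|)^s\big). \tag{2}$$

By iterating assumption 4, any $n^k$ disjoint sets satisfy $n^{-k}\sum_jH(2^k1_{B_j})\le t$. One of them therefore has $\|1_{B_j}\|\le2^{-k}$. Ordering any disjoint family by decreasing seminorm, we obtain
$$\sum_j\|1_{B_j}\|^u\le\sum_{k\ge0}n^{k+1}2^{-ku}=2n=2^u .$$

Choose a disjoint family that maximizes the left-hand side. By the Hahn–Banach theorem and monotonicity, there are vectors $\phi_j\ge0$, supported on $B_j$, with $\phi_j^Tx\le\|x\|$ for all $x$ and $\phi_j^T1_{B_j}=\|1_{B_j}\|$. Regard
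$$\nu=2^{-u}\sum_j\|1_{B_j}\|^{u-1}\phi_j$$
as a measure on $\{1,\dots,N\}$. Its mass is at most one.

For any set $S$, the family formed by $S$ and the sets $B_j\setminus S$ is disjoint. Also, $\|1_{B_j\setminus S}\|\ge\|1_{B_j}\|-\phi_j^T1_S$. By maximality,
$$\|1_S\|^u\le\sum_j\big(\|1_{B_j}\|^u-\|1_{B_j\setminus S}\|^u\big)\le u2^u\nu(S).$$
Hence $\|1_S\|\le3\nu(S)^{1/u}$. With $D=(\sum_i\nu_ig_i^q)^{1/q}$, Markov's inequality gives
$$\|g\|\le\int_0^\infty\|1_{\{g>y\}}\|\,dy\le3\int_0^\infty\min\{1,D^2/y^2\}\,dy=6D .$$
Since $\mathbf E[D^q]\le1$, inequality (2) yields $\mathbf E[H(g/18)]\le t(1/3+(2/3)^s)\le t$. □

### 2.2 Reduction to a scalar inequality

Let $Z'$ be an independent copy of $Z$, and let $J$ be a random set of indices independent of both. Put $Y_i=Z_i$ for $i\in J$ and $Y_i=Z_i'$ otherwise, so that $Y$ has the law of $Z$. Define
$$Q_if(Z)=\mathbf E[1_{\{i\in J\}}f(Y)\mid Z].$$

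**Lemma 2.** *Let assumptions 1–4 hold, and let $r(Z)$ and $a(Z)$ take values in $[0,1]^N$. Suppose that for every $i$ and every bounded measurable $w\ge0$,*
$$\mathbf E\big[r_i\,(Q_iw^{1/\beta})^\beta\big]\ge\mathbf E[a_iw]. \tag{3}$$
*Then $\mathbf E[G(a/18,Z)]\le\mathbf E[G(r,Z)]$.*

*Proof.* Let $w(z)$ be the subgradient of least Euclidean norm of $G(\cdot,z)$ at $a(z)/18$. It is measurable, being the limit of the gradients of the Moreau envelopes. It is nonnegative by the symmetry of $G$, and integrable because $w_i(z)\le G(2\cdot\mathbf 1,z)$.

For $k>0$, put $w_i^k=\min\{w_i,k\}$, $v_i=(Q_i(w_i^k)^{1/\beta})^\beta$ and
$$g_i=1_{\{i\in J\}}\big(w_i^k(Y)/v_i(Z)\big)^{1/(q-1)},$$
with $g_i=0$ when $v_i(Z)=0$. Since $1/\beta=q/(q-1)=1+1/(q-1)$, we have
$$\mathbf E[g_i^q\mid Z]\le1,\qquad\mathbf E[w_i^k(Y)g_i\mid Z]=v_i(Z).$$

The vector $b=g\,r(Z)/18$ is supported on $J$, so $G(b,Y)=G(b,Z)$ by assumption 3. Lemma 1, applied conditionally on $Z$, gives $\mathbf E[G(b,Y)]\le\mathbf E[G(r,Z)]$.

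On the other hand,
$$G(b,Y)\ge G(a(Y)/18,Y)+\sum_iw_i(Y)\big(b_i-a_i(Y)/18\big).$$
By (3), $18\,\mathbf E[w_i(Y)b_i]\ge\mathbf E[r_iv_i]\ge\mathbf E[a_iw_i^k]$. Therefore,
$$\mathbf E[G(r,Z)]\ge\mathbf E[G(a/18,Z)]-\frac1{18}\sum_i\mathbf E[a_i(w_i-w_i^k)].$$
The last sum tends to zero as $k\to\infty$. □

### 2.3 Local information

We now verify (3) for two choices of $J$. Let $T_\rho$ be the averaging operator that independently retains each variable with probability $\rho$ and resamples it otherwise. It is self-adjoint. If $J$ contains each index independently with probability $\rho$, then $Q_i=\rho T_\rho$, where $T_\rho$ acts on the variables other than $Z_i$.

**Proposition 1.** *Let assumptions 1–4 hold, let $r(Z)\in[0,1]^N$, and put $\bar r_i=\mathbf E[r_i\mid Z_i]$.*

*i) With $K_1=36q/\log q$, we have $\mathbf E[G(\bar r^2/K_1,Z)]\le\mathbf E[G(r,Z)]$.*

*ii) Let $144\le A\le2^q$, and let $\hat r_i$ be the indicator of $\bar r_i\ge1-1/A$. With $K_2=360\lceil12q/\log_2A\rceil$, we have $\mathbf E[G(\hat r/K_2,Z)]\le\mathbf E[G(r,Z)]$.*

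*Proof.* We prove (3) conditionally on $Z_i$, so all expectations below refer to the other variables. By dominated convergence, we may suppose that $w$ is bounded away from zero. Put $f=w^{1/\beta}$.

*Part i).* Let $J$ have independent inclusions with probability $\rho=\log q/(2q)$. By Jensen's inequality and lemma 4 of the appendix,
$$\mathbf E[(T_\rho f)^{-\beta}]\le\big(\mathbf E[1/T_\rho f]\big)^\beta\le1/\mathbf E[w].$$
The Cauchy–Schwarz inequality then gives
$$\bar r_i^2\le\big(\mathbf E[\sqrt{r_i}]\big)^2\le\mathbf E[r_i(T_\rho f)^\beta]\big/\mathbf E[w].$$
As $\rho^\beta\ge\rho$, (3) holds with $a_i=\rho\bar r_i^2$.

*Part ii).* Put $k=\lceil12q/\log_2A\rceil$ and $k_j=2^jk$. Draw $j\ge0$ with probability $2^{-j-1}$, and then let $J$ have independent inclusions with probability $1/k_j$. This gives
$$Q_i=\frac1{2k}\sum_{j\ge0}4^{-j}T_{1/k_j}.$$

Suppose that $\bar r_i\ge1-1/A$. Put $v=(Q_if)^\beta$, $I=\mathbf E[r_iv]$ and
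$$B=\{r_i\ge1/2,\ r_iv\le AI\}.$$
Markov's inequality gives $P(B^c)\le3/A$. On $B$ we have $v\le2r_iv\le2AI$, and so
$$\big(\mathbf E[1_BQ_if]\big)^\beta\le(2I)^\beta(2AI)^{1-\beta}=2A^{1/q}I\le4I. \tag{4}$$

To bound $Q_i1_B$ from below, we use an averaging device of Hoeffding [8]. Assign the variables independently and uniformly to $M$ classes. Let $Y^l$ retain the variables of class $l$ and use fresh copies of the rest. Then $Y^1,\dots,Y^M$ are independent copies of the data, and $\mathbf E[1_{B^c}(Y^l)\mid Z]=T_{1/M}1_{B^c}$. By Jensen's inequality,
$$\mathbf E\big[(A/3)^{M\,T_{1/M}1_{B^c}}\big]\le\mathbf E\big[(A/3)^{\sum_l1_{B^c}(Y^l)}\big]\le2^M .$$
Hence $P(T_{1/M}1_B<1/2)\le(12/A)^{M/2}\le A^{-M/4}$. For $M=k_j$, this is at most $8^{-q(j+1)}$.

Let $j^*$ be the first $j$ with $T_{1/k_j}1_B\ge1/2$. Then $P(j^*\ge j)\le8^{-qj}$ and $Q_i1_B\ge4^{-j^*}/(4k)$. It follows that
$$\mathbf E[(Q_i1_B)^{-(q-1)}]\le2(4k)^{q-1}.$$
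Write $w=(fQ_i1_B)^\beta(Q_i1_B)^{-\beta}$. Hölder's inequality, self-adjointness and (4) give
$$\mathbf E[w]\le\big(\mathbf E[1_BQ_if]\big)^\beta\,2^{1/q}\,4k\le20kI .$$
Thus (3) holds with $a_i=\hat r_i/(20k)$.

In both parts, lemma 2 completes the proof. □

**Theorem 1.** *Let assumptions 1–4 hold, let $r(Z)\in[0,1]^N$, and let $A\ge2$. The local decision $\hat r_i=1_{\{\bar r_i\ge1-1/A\}}$ satisfies*
$$P(\hat r_i=0)\le A\,\mathbf E[1-r_i]\quad\text{for all }i,\qquad\mathbf E\Big[G\Big(\frac{\hat r}{C\Lambda(n,A)},Z\Big)\Big]\le\mathbf E[G(r,Z)].$$

*Proof.* The first claim is Markov's inequality. For the second, $\hat r\le4\bar r^2$, so part i) of proposition 1 gives the factor $4K_1$. This is at most $C(1+q/\log(Aq))$ when $A\le\max\{144,q\}$ or $2^q<144$.

Otherwise, apply part ii) with $\min\{A,2^q\}$, noting that $\hat r$ decreases as $A$ increases. This gives the factor $C(1+q/\log A)$, and here $\log A\ge\frac12\log(Aq)$. Finally, $1+q/\log(Aq)\le C\Lambda(n,A)$. □

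## 3 The selective editing problem

Our notation is as follows.

- $Z_i$ is what is observed about questionnaire $i$ before editing. Past information is treated as fixed.
- $\epsilon_i\in\mathbb R^p$ is its weighted contribution to the errors of $p$ linear statistics. Editing reveals $\epsilon_i$.
- $m_i=\mathbf E[\epsilon_i\mid Z_i]$ is the conditional mean of the error.
- $U$ is an auxiliary random element, independent of all the pairs $(Z_i,\epsilon_i)$.

**Assumption 5.** *The loss $\ell:\mathbb R^p\to[0,\infty)$ is convex, even and not identically zero, and $\ell(0)=0$.*

**Assumption 6.** *The pairs $(Z_i,\epsilon_i)$ are independent, $\epsilon_i$ is integrable, and $\mathbf E[\ell(t\epsilon_i)]<\infty$ for all $t>0$.*

A *survey* is a finite family of pairs that satisfies assumption 6.

**Definition 1.** *A procedure consists of a selection $\tilde r(Z,U)\in\{0,1\}^N$, where $\tilde r_i=0$ means that unit $i$ is edited, and a correction $\gamma$ that depends on $Z$, $U$ and the edited errors. Its workload and its residual error are*
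$$W=\mathbf E\Big[\sum_i(1-\tilde r_i)\Big],\qquad R=\sum_i\tilde r_i\epsilon_i-\gamma .$$

The edited statistic of [2] corresponds to $\gamma=0$. We say that the procedure *imputes* if $\gamma=\sum_i\tilde r_im_i$.

**Definition 2.** *A score procedure is one in which $\tilde r_i=1$ if and only if $\delta_i(Z_i,U)\le\Theta$, for some functions $\delta_i$ and a threshold $\Theta$.*

The restriction on the arguments of $\delta_i$ is what gives this definition content. Without it, every selection would be generated by a score.

**Definition 3.** *The price $\Pi_A(\ell)$ is the infimum of the numbers $K>0$ with the following property. For every survey and every procedure, there is a score procedure whose workload $\hat W$ and residual error $\hat R$ satisfy*
$$\hat W\le AW,\qquad\mathbf E[\ell(\hat R/K)]\le\mathbf E[\ell(R)].$$

**Definition 4.** *The index $n(\ell)$ is the least positive integer for which (1) holds, or $\infty$ if there is none.*

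We will often use that $\mathbf E[\ell(\sum_j\sigma_jb_jx_j)]$ is nondecreasing in each $|b_j|$. By averaging over subsets, this implies that (1) holds for every integer larger than $n(\ell)$. Also, $n(\ell)\ge2$, because $\ell(2x)\ge2\ell(x)$.

## 4 Upper bound

Given $Z$, let the $\epsilon_i'$ be independent copies of the errors. Put
$$\xi_i=\frac{\epsilon_i-\epsilon_i'}2,\qquad G(b,z)=\mathbf E\Big[\ell\Big(\sum_ib_i\xi_i\Big)\,\Big|\,Z=z\Big]. \tag{5}$$
The conditional law of each $\epsilon_i$ depends only on $z_i$. After changing these laws on null sets, $G$ is finite everywhere.

Given $Z$, the $\xi_i$ are independent and symmetric, so assumptions 1–3 hold. If $n(\ell)$ is finite, assumption 4 holds with $n=n(\ell)$: apply (1) to $x_j=\sum_{i\in B_j}b_i\xi_i$ and take expectations.

**Lemma 3.** *For any procedure, with $r=\mathbf E[\tilde r\mid Z]$, we have $\mathbf E[G(r,Z)]\le\mathbf E[\ell(R)]$. If the procedure imputes, then for all $K>0$,*
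$$\mathbf E[\ell(R/(2K))]\le\mathbf E[G(\tilde r/K,Z)].$$

*Proof.* Let $R'$ be obtained from $R$ by replacing the unedited errors by their copies. Then $R'$ has the law of $R$, and $(R-R')/2=\sum_i\tilde r_i\xi_i$. As $\ell$ is convex and even, $\mathbf E[G(\tilde r,Z)]\le\mathbf E[\ell(R)]$. Jensen's inequality in $U$ gives the first claim.

Under imputation, $R$ is the conditional expectation of $2\sum_i\tilde r_i\xi_i$ given $Z$, $U$ and the errors. Jensen's inequality gives the second claim. □

**Proposition 2.** *Let $A\ge2$ and take any procedure. Consider the score procedure that imputes and uses*
$$\delta_i=P(\tilde r_i=0\mid Z_i),\qquad\Theta=1/A .$$
*It edits each unit with at most $A$ times the original probability. For every loss of finite index satisfying assumptions 5 and 6,*
$$\mathbf E\Big[\ell\Big(\frac{\hat R}{C\Lambda(n(\ell),A)}\Big)\Big]\le\mathbf E[\ell(R)].$$

*Proof.* Apply theorem 1 to (5), with $r=\mathbf E[\tilde r\mid Z]$, and use both parts of lemma 3. □

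Since the score does not depend on $\ell$, it deals with any number of quality constraints at once. Since the workload is bounded unit by unit, editing costs may differ between units.

## 5 Lower bound

An SF cannot notice that several suspicious questionnaires affect the statistics in the same direction. We now show that every failure of (1) produces such a situation.

**Proposition 3.** *Suppose that (1) fails for the integer $n'$. Let $A\ge2$, and let $L\ge1$ be an integer with $(64AL)^L\le\sqrt{n'}/2$. Then $\Pi_A(\ell)\ge L/16$.*

*Proof.* Take $x_1,\dots,x_{n'}$ violating (1), ordered so that $\ell(2x_j)$ is nonincreasing. Put $t=\mathbf E[\ell(\sum_j\sigma_jx_j)]$. Since $\sum_{j\le n'}j^{-1/2}\le2\sqrt{n'}$, there is $k\le n'$ with
$$\ell(2x_k)>\frac t2\sqrt{n'/k}. \tag{6}$$

The survey has $k$ groups of $2L$ units. Each unit is independently *suspicious* with probability $\alpha=1/(8AL)$, and $Z_i$ records only this fact. A suspicious unit in group $j$ has error $x_j$, $-x_j$ or $0$, with probabilities $1/4$, $1/4$ and $1/2$. The other units have no error.

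Consider the procedure with $\gamma=0$ that edits all the suspicious units except the first one in each group. Its workload is at most the expected number of suspicious pairs within groups. Thus
$$W\le2kL^2\alpha^2,\qquad\mathbf E[\ell(R)]\le t .$$

Now take a score procedure with workload at most $AW$. Given $U$, call a unit *guarded* if it is edited when suspicious. The expected number of guarded units is at most $AW/\alpha\le kL/4$. With probability at least $1/2$ there are at most $kL/2$ of them, and then at least $k/2$ groups contain $L$ unguarded units.

Write $X_jx_j$ for the sum of the unedited errors in group $j$. In a group with $L$ specified unguarded units, we have $X_j=L$ if these all have error $x_j$ and the other units are not suspicious. This has probability
$$(\alpha/4)^L(1-\alpha)^L\ge(64AL)^{-L}\ge2/\sqrt{n'} .$$
The groups are independent given $U$. Consequently,
$$P\big(\max_j|X_j|\ge L\big)\ge\frac12\big(1-e^{-k/\sqrt{n'}}\big)\ge\frac14\min\{1,k/\sqrt{n'}\}.$$

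Given $Z$, $U$ and the edited errors, the $X_j$ are independent and symmetric. Therefore a correction cannot reduce the expected loss, and
$$\mathbf E[\ell(16\hat R/L)]\ge\mathbf E\big[\max_j\ell(16X_jx_j/L)\big].$$
For $j\le k$, we have $\ell(16x_j)\ge8\ell(2x_k)$. With (6), this gives
$$\mathbf E[\ell(16\hat R/L)]>t\min\{\sqrt{n'/k},\sqrt k\}\ge t .\qquad\square$$

We can now put the two bounds together.

**Theorem 2.** *Let $\ell$ satisfy assumption 5, and let $A\ge2$. If $n(\ell)=\infty$, then $\Pi_A(\ell)=\infty$. Otherwise, with an absolute constant $C$,*
$$C^{-1}\Lambda(n(\ell),A)\le\Pi_A(\ell)\le C\Lambda(n(\ell),A).$$

*Proof.* The upper bound is proposition 2. If the index is infinite, proposition 3 applies to every $L$.

Let $n=n(\ell)$ be finite. A single unit with an unobserved error $\pm x$, where $\ell(x)>0$, and a procedure that edits nothing show that $\Pi_A\ge1$. This settles the case $n\le64$, in which $\Lambda$ is bounded.

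For $n>64$, let $L$ be the largest integer allowed by proposition 3 with $n'=n-1$, or zero if there is none. Then $\Pi_A\ge(L+1)/17$. By maximality, either $L+1\ge\log n$ or
$$(L+1)\log(64A\log n)\ge\tfrac12\log(n/8)\ge\tfrac14\log n .$$
In both cases, $L+1\ge\Lambda(n,A)/C$. □

Independence cannot be omitted. Take $\ell(x)=x^4$, and give suspicious units independent errors $\pm1$. Let all $N$ units be suspicious with probability $1/(10N)$, and otherwise let one unit, chosen at random, be suspicious. Editing only in the first case has workload $1/10$ and expected loss at most one. A score procedure with twice that workload guards at most $N/5$ units on average, so its expected loss is at least $(4N/5)^2/(10N)$.

## 6 Particular losses

### 6.1 Estimates of the index

Part iii) below is a quantitative form of the Maurey–Pisier theorem [15], in the spirit of Alon and Milman [1]. Its proof uses the selector argument of Giné and Zinn [5] and the blocking argument of James [9].

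**Proposition 4.** *For losses satisfying assumption 5, the following hold.*

*i) If $\ell(x)=\sum_k\ell_k(M_kx)$ with linear maps $M_k$, then $n(\ell)\le\max_kn(\ell_k)$.*

*ii) If $\ell(2x)\le2^s\ell(x)$ for all $x\in\mathbb R^p$, then $n(\ell)\le\lceil2^{s+6}p\rceil$. Conversely, a finite index implies $\ell(2x)\le n(\ell)\ell(x)$.*

*iii) Let $\ell(x)=\|x\|^s$ for a norm and $s\ge1$. Let $d$ be the largest number of vectors of norm at least one whose signed sums all have norm at most $3/2$. Then*
$$\max\{2^s,d+1\}\le n(\ell)\le2^{s+2}(d+1)^{20}.$$

*Proof.* Part i) follows by adding the inequalities (1). The converse in ii) follows by taking a single nonzero vector.

For the bound in ii), let $X$ have columns $x_1,\dots,x_n$, and put $t=\mathbf E[\ell(X\sigma)]$. Khintchine's inequality [20] states that $\mathbf E|y^T\sigma|\ge|y|/\sqrt2$, where $|y|$ is the Euclidean norm. By duality, every $y$ with $|y|\le1/\sqrt2$ equals $\mathbf E[\phi(\sigma)\sigma]$ for some $|\phi|\le1$. Hence $\ell(Xy)\le t$ for such $y$.

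Let $y_j$ be the projection of the $j$-th coordinate vector onto the row space of $X$. Then $x_j=Xy_j$ and $\sum_j|y_j|^2\le p$. If $|y_j|^2\le1/32$, then $\ell(4x_j)\le t$, so $\ell(2x_j)\le t/2$. There are at most $32p$ other indices, and for each of them $\ell(2x_j)\le2^s\ell(x_j)\le2^st$. Thus (1) holds when $n\ge2^{s+6}p$.

In iii), the lower bound follows by testing (1) on a single vector and on the $d$ vectors of the definition. For the upper bound, suppose that (1) fails for $n'$. Normalize so that $\mathbf E\|\sum_j\sigma_jx_j\|^s=1$. Then every $\|x_j\|\le1$, and the number $n_1$ of vectors of norm at least $1/4$ exceeds $n'2^{-s-1}$.

Select these $n_1$ vectors with independent indicators $\chi_j$ of mean $n_1^{-1/2}$. The largest norm of a signed sum of the selected vectors is $\sup_f\sum_j\chi_j|f(x_j)|$, where $f$ ranges over the dual unit ball. By symmetrization, its expectation is at most
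$$n_1^{-1/2}\sup_f\sum_j|f(x_j)|+2\,\mathbf E\sup_f\Big|\sum_j\sigma_j\chi_j|f(x_j)|\Big|\le\sqrt2+4 .$$
For the first term we used the Cauchy–Schwarz and Khintchine inequalities. For the second we used the contraction principle [13, theorem 4.12]: for any bounded set of vectors $y$,
$$\mathbf E\sup_y\Big|\sum_j\sigma_j|y_j|\Big|\le2\,\mathbf E\sup_y\Big|\sum_j\sigma_jy_j\Big| .$$

The largest norm therefore exceeds $12$ with probability less than $1/2$. At least $\lfloor\sqrt{n_1}\rfloor$ vectors are selected with probability at least $1/2$, since a binomial median is at least the integer part of the mean. After multiplying by four, we obtain $\lfloor\sqrt{n_1}\rfloor$ vectors of norm at least one whose signed sums have norm at most $48$.

On the other hand, any $(d+1)^k$ vectors of norm at least one have a signed sum of norm at least $(3/2)^k$. This follows by induction, splitting them into $d+1$ blocks. As $(3/2)^{10}>48$, we get $n_1<(d+1)^{20}$, and so $n'<2^{s+1}(d+1)^{20}$. □

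Theorem 2 and proposition 4 give the following prices for $A=2$.

| Loss | Price, up to absolute constants |
|---|---|
| Sum of the absolute, squared or Huber errors of $p$ statistics | $1$ |
| Sum of the $s$-th powers of the absolute errors, $s\ge2$ | $s/\log s$ |
| Largest absolute error among $p\ge3$ statistics | $\log p/\log\log p$ |
| Any norm on $\mathbb R^p$, $p\ge3$ | at most $\log p/\log\log p$ |
| $\cosh x-1$ | $\infty$ |

For the largest error, the price remains bounded as $p$ grows only if $A$ grows at least as a positive power of $p$.

By the Maurey–Pisier theorem [15], a Banach space has finite cotype if and only if it does not contain the spaces $\ell_\infty^d$ uniformly. Equivalently, the number $d$ of part iii) is finite. Thus **the price is bounded over the finite-dimensional subspaces of a Banach space exactly when that space has finite cotype.**

### 6.2 Exact optimality

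The direct part of the next result is essentially the observation behind the linear case of [2].

**Proposition 5.** *A loss satisfying assumption 5 is a quadratic form if and only if, in every survey, every procedure is matched by a score procedure with no larger workload and no larger expected loss.*

*Proof.* Let $\ell$ be quadratic, and put $v_i=\mathbf E[\ell(\epsilon_i-m_i)\mid Z_i]$. Every procedure has expected loss at least $\mathbf E[\sum_i\tilde r_iv_i]$, with equality under imputation. This quantity and the workload are unchanged if we edit unit $i$ with probability $P(\tilde r_i=0\mid Z_i)$. That rule is a score procedure, with $U$ supplying uniform random variables.

If $\ell$ is not quadratic, the parallelogram law fails for some $x,y$. Label them so that $a=\ell(x)\ge b=\ell(y)$. Then $c=\mathbf E[\ell(\sigma_1x+\sigma_2y)]\ne a+b$.

Take two units, each suspicious with probability $1/2$, with errors $\sigma_1x$ and $\sigma_2y$ when suspicious and zero otherwise. Corrections do not help, by symmetry. We minimize $\lambda W+\mathbf E[\ell(R)]$ separately for each value of the data.

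If $c>a+b$, choose $a<\lambda<c-b$. A unit that is the only suspicious one must be left unedited, but some unit must be edited when both are suspicious.

If $c<a+b$, choose $\max\{c-b,c/2\}<\lambda<a$. The first unit must be edited when it is the only suspicious one, but left unedited when both are suspicious.

In neither case can a score procedure attain the minimum. □

## 7 Computation of the score

By lemma 3, a procedure with expected loss at most $\tau$ gives a feasible point of $[P]$ with the same workload, for $G$ as in (5). We may therefore start from a solution $r$ of this convex problem, and no combinatorial problem has to be solved.

It remains to compute $\bar r_i$. We can do this by inserting the new questionnaire into a few past files and recording how often it would have been edited.

**Proposition 6.** *Let assumptions 5 and 6 hold with $n(\ell)<\infty$, and let $r$ be feasible for $[P]$. Let $Z^1,\dots,Z^h$ be independent copies of $Z$, independent of the current data and errors, with $h\ge8\log_2(2n(\ell))$. Put*
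$$\delta_i=\frac1h\sum_{t=1}^h\big(1-r_i(Z^t_1,\dots,Z^t_{i-1},Z_i,Z^t_{i+1},\dots,Z^t_N)\big).$$
*The score procedure that imputes and has threshold $1/2$ satisfies*
$$\hat W\le2\,\mathbf E\Big[\sum_i(1-r_i)\Big],\qquad\mathbf E\big[\ell\big(\hat R/(576K_1)\big)\big]\le\tau .$$

*Proof.* The first inequality is Markov's. Given $Z$, the $h$ values of $r_i$ are independent, lie in $[0,1]$ and have mean $\bar r_i$. The exponential Markov inequality with base $1/\bar r_i$, together with $h\ge4q$, gives
$$P(\hat r_i=1\mid Z)\le\min\{1,4\bar r_i\}^{h/2}\le(16\bar r_i^2)^q .$$
Apply lemma 1 conditionally on $Z$, with $b=\bar r^2/K_1$ and $g_i=\hat r_i/(16\bar r_i^2)$, taking $g_i=0$ when $\bar r_i=0$. Part i) of proposition 1 then gives $\mathbf E[G(\hat r/(288K_1),Z)]\le\tau$. Lemma 3 completes the proof. □

Thus $O(1+\log p)$ past files suffice for any norm, whatever the number of questionnaires. A model for the errors given the data is still needed, as in [2].

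## 8 Aggregates without imputation

If $\gamma=0$ is imposed, a procedure that sees the whole file can balance errors of opposite signs. This is the effect of the cross products dropped in [2], and in general it is unbounded.

For example, let the errors be independent uniform signs that are observed exactly. Editing $|\sum_i\epsilon_i|$ units gives $R=0$, with workload at most $\sqrt N$. For large $N$, no score procedure with $\gamma=0$ and workload at most $A\sqrt N$ has $\hat R=0$ almost surely.

The effect is limited when the model is symmetric and no error is certain.

**Proposition 7.** *In the setting of proposition 2, suppose that for each $i$ there is a measurable involution $z\mapsto z^-$ such that $(Z_i^-,-\epsilon_i)$ has the law of $(Z_i,\epsilon_i)$. Suppose also that $P(\epsilon_i=0\mid Z_i)\ge\kappa>0$. Then the score $\max\{\delta_i(Z_i),\delta_i(Z_i^-)\}$, with threshold $1/A$ and $\gamma=0$, satisfies*
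$$\hat W\le2AW,\qquad\mathbf E\Big[\ell\Big(\frac{\kappa\hat R}{C\Lambda(n(\ell),A)}\Big)\Big]\le\mathbf E[\ell(R)].$$

*Proof.* The workload bound is a union bound. The selection $\hat r_i$ is invariant under the involution. Hence the vectors $\hat r_i\epsilon_i$ are independent and symmetric, and $\hat R$ has the law of $\sum_i\sigma_i\hat r_i\epsilon_i$.

For $K>0$, we have
$$\begin{aligned}\mathbf E[G(\hat r/K,Z)]&=\mathbf E\Big[\ell\Big(\frac1{2K}\sum_i\sigma_i\hat r_i(\epsilon_i-\epsilon_i')\Big)\Big]\\&\ge\mathbf E\Big[\ell\Big(\frac1{2K}\sum_i\sigma_i\hat r_i\epsilon_i1_{\{\epsilon_i'=0\}}\Big)\Big]\ge\mathbf E\Big[\ell\Big(\frac{\kappa\hat R}{2K}\Big)\Big].\end{aligned}$$
The first inequality uses monotonicity in the coefficients. The second uses Jensen's inequality in the copies, followed by monotonicity again.

Since $\hat r$ is no larger than the selection of proposition 2, theorem 1 and lemma 3 give the result. □

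The survey in proposition 3 satisfies these hypotheses with $z^-=z$ and $\kappa=1/2$. The dependence on the loss therefore cannot be improved here either.

## 9 Conclusions

For independent questionnaires and a convex, even loss, with imputation allowed, we have determined the worst-case price of score functions up to absolute constants. The result covers every workload factor $A\ge2$, and it depends on the loss only through its index. When the loss adds up low powers of the errors, the price does not grow with the number of statistics. When it takes their maximum, seeing the whole file can give an advantage that grows slowly but without bound.

The constants in our upper bounds are large, and we have not tried to optimize them. The results identify orders of growth and do not predict the performance in a given survey. Dependent questionnaires require further assumptions, as the example in section 5 shows. We have not treated asymmetric or nonconvex losses.

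## Appendix

### A A reverse hypercontractive inequality

Inequalities of the following kind are due to Mossel, Oleszkiewicz and Sen [16]. Their corollary 1.11 gives the statement with $\rho$ of order $1/q$, and they also obtain refinements for these operators. We need an extra logarithm in $\rho$, so we include a direct proof, without claiming the inequality as new.

**Lemma 4.** *Let $q\ge2$, $\beta=1-1/q$ and $\rho=\log q/(2q)$. Let $f$ be a positive measurable function of finitely many independent variables, bounded above and away from zero. Then*
$$\mathbf E[1/T_\rho f]\le\big(\mathbf E[f^\beta]\big)^{-1/\beta}.$$

*Proof.* Consider first one variable. Normalize $\mathbf E[f]=1$, so that $T_\rho f=1+\rho(f-1)$. Put
$$F(x)=\frac1{1+\rho(x-1)}-1+\rho(x-1),\qquad\Phi(x)=x-1+\frac{1-x^\beta}\beta .$$
The left-hand side of the claim equals $1+\mathbf E[F(f)]$. By the convexity of $y\mapsto y^{-1/\beta}$, the right-hand side is at least $1+\mathbf E[\Phi(f)]$. It suffices to prove $F\le\Phi$.

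Both functions vanish at $1$, and
$$F'(x)=\rho\big(1-(1+\rho(x-1))^{-2}\big),\qquad\Phi'(x)=1-x^{-1/q}.$$
Note that $\rho<1/5$ and $3\rho^2q<1$. For $0<x\le1$,
$$-F'(x)\le3\rho^2(1-x)\le(1-x)/q\le-\Phi'(x).$$

For $x\ge1$, we have $F'(x)\le\rho\min\{1,2\rho(x-1)\}$. The function $\Phi'$ is increasing and concave, and it vanishes at $1$. It is therefore enough to check that $\Phi'(x_0)\ge\rho$ at
$$x_0=1+\frac1{2\rho}=1+\frac q{\log q}.$$
Since $\log q\le q^{3/8}$, we have $x_0\ge q^{5/8}$, and so $\Phi'(x_0)\ge1-e^{-5\rho/4}\ge\rho$. Integrating from $1$ gives $F\le\Phi$ in both ranges.

For several variables, write $\|f\|_\theta=(\mathbf E[f^\theta])^{1/\theta}$. The claim is $\|T_\rho f\|_{-1}\ge\|f\|_\beta$. Factor $T_\rho=T'T''$, where $T'$ acts on the first variable and $T''$ on the others. Taking means in the first variable only,
$$\|T'T''f\|_{-1}\ge\|T''f\|_\beta\ge T''\|f\|_\beta .$$
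The first inequality is the case just proved. The second holds because $\|\cdot\|_\beta$ is concave on positive functions. Now take $\|\cdot\|_{-1}$ in the remaining variables and apply induction. □
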